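\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}

\title{A short proof of error bounds for the multiplicative Schwarz method
for block diagonally dominant block tridiagonal matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the error bounds of Echeverr\'ia, Liesen and Tich\'y
for the multiplicative Schwarz method. The bounds concern row block diagonally
dominant block tridiagonal matrices that come from two subdomains overlapping
in one block row. Their original derivation rests on Schur complements and on
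decay estimates for the blocks of inverse matrices. We use instead that, after
a local solve, the norms of the blocks of the error are nondecreasing towards
the interface. The triangle inequality and one induction then give the same
constants. A second induction gives the refined bounds that hold when the
subdomain matrices are also column block diagonally dominant. The off-diagonal
blocks need only be nonzero, rather than nonsingular.
\end{abstract}

\section{Introduction}\label{sec:intro}

The multiplicative Schwarz method approximates the solution of a linear
algebraic system
\begin{equation}\label{eq:linsys}
\cA x=b
\end{equation}
by correcting overlapping groups of unknowns in turn. Each correction, or local
solve, makes the residual vanish on one group and leaves the other unknowns as
they are.

Algebraic convergence results are available for symmetric positive definite
matrices and nonsingular $M$-matrices~\cite{BFNS}, and for
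$H$-matrices~\cite{BPS}. Starting from a one-dimensional convection-diffusion
problem treated in~\cite{ELST}, Echeverr\'ia, Liesen and Tich\'y~\cite{ELT}
obtained explicit bounds, valid in every step, from block diagonal dominance
alone. Their matrices have $2m+1$ block rows, $m\geq1$, with blocks in
$\R^{N\times N}$:
\begin{equation}\label{eq:blockmat}
\cA=\mathrm{tridiag}(C_i,A_i,B_i),\qquad
(C_i,A_i,B_i)=
\begin{cases}
(C_H,A_H,B_H), & 1\leq i\leq m,\\
(C,A,B), & i=m+1,\\
(C_h,A_h,B_h), & m+2\leq i\leq 2m+1.
\end{cases}
\end{equation}
The two subdomains share block row $m+1$.

The main result of~\cite{ELT} is Theorem~4.3 there, which is refined in
Theorem~4.4. (We use the numbering of the arXiv version.) Its proof computes the
iteration matrices and their powers, and expresses their blocks through Schur
complements. It then modifies the proof of a decay theorem for inverses
from~\cite{ELN}, expands four inverses in Neumann series, and estimates six
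parts of the iteration matrices separately. The refinement needs a column
version of the decay theorem in addition. We are not aware of another proof.

Here we prove both theorems by estimating the error vector itself. One
implication between the norms of three consecutive blocks,
\eqref{eq:step} below, replaces the Schur complements, the decay theorem and the
Neumann series. No result from the literature is needed.

The underlying ideas are classical. Following the error from one interface to
the other by a maximum principle goes back to Schwarz; see Lions~\cite{Lions},
the survey~\cite{Gander}, and Miller~\cite{Miller} and Mathew~\cite{Mathew} for
discretized problems. Our first induction is a vector form of the one which
shows that the coefficient matrices in block tridiagonal elimination have norm
at most one~\cite[Chapter~2]{SN}; related estimates appear in~\cite{Varah}
and~\cite{ELN}. That an iteration sees only one block of the error was observed
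in~\cite{ELST,ELT}. Our contribution is to combine these ideas so that the
constants of~\cite{ELT} come out directly.

Section~\ref{sec:schwarz} describes the effect of a local solve on the error,
and Section~\ref{sec:structure} contains the one lemma that we need. The two
theorems are proved in Section~\ref{sec:bounds} and applied to a
convection-diffusion problem in Section~\ref{sec:application}.
Section~\ref{sec:conclusions} comments on variable blocks and on sharpness.

\section{The multiplicative Schwarz method}\label{sec:schwarz}

We split every $u\in\R^{N(2m+1)}$ into blocks $u_1,\dots,u_{2m+1}\in\R^N$ and
put $u_0=u_{2m+2}=0$. Block row $i$ of the homogeneous system $\cA u=0$ then
reads
\begin{equation}\label{eq:row}
C_iu_{i-1}+A_iu_i+B_iu_{i+1}=0.
\end{equation}
Let $R_1$ extract the first $m+1$ blocks of a vector and $R_2$ the last $m+1$,
and let $\cA_j\equiv R_j\cA R_j^T$. We will see that $\cA$, $\cA_1$ and $\cA_2$
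are nonsingular under our assumptions. The $j$th local solve maps an
approximation $z$ to $z+R_j^T\cA_j^{-1}R_j(b-\cA z)$, so it multiplies the error
$x-z$ by
\[
Q_j\equiv I-R_j^T\cA_j^{-1}R_j\cA .
\]
One iteration consists of both local solves in a fixed order. Hence the errors
$e^{(k)}=x-x^{(k)}$ of the iterates obey
\begin{equation}\label{eq:schwarz}
e^{(k+1)}=Te^{(k)},\quad\text{where}\quad
T=T_{12}\equiv Q_2Q_1\quad\text{or}\quad T=T_{21}\equiv Q_1Q_2 .
\end{equation}
Since $R_j\cA Q_j=0$, and $Q_j$ changes only the blocks extracted by $R_j$, we
have the following description of the local solves:
\begin{equation}\label{eq:local}
\begin{aligned}
&Q_1e \text{ satisfies \eqref{eq:row} for } i\leq m+1,
&&\text{and } (Q_1e)_i=e_i \text{ for } i\geq m+2;\\
&Q_2e \text{ satisfies \eqref{eq:row} for } i\geq m+1,
&&\text{and } (Q_2e)_i=e_i \text{ for } i\leq m.
\end{aligned}
\end{equation}
Reversing the order of the blocks exchanges $Q_1$ with $Q_2$, the subscript $H$
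with $h$, and the letter $B$ with $C$. We refer to this as \emph{reflection}.

\section{Structure and norms of the local errors}\label{sec:structure}

Fix any norm on $\R^N$, and give matrices the induced norm. We assume that
\begin{equation}\label{eq:nonsing}
A_H,A,A_h \text{ are nonsingular, and } B_H,C_H,B,C,B_h,C_h \text{ are nonzero.}
\end{equation}
In~\cite{ELT} all nine blocks are taken to be nonsingular. We also assume
\emph{row block diagonal dominance}, which means that
\begin{equation}\label{eq:dominant}
\beta_i+\gamma_i\leq1\quad\text{for all } i,\qquad\text{where}\quad
\beta_i\equiv\|A_i^{-1}B_i\|,\quad \gamma_i\equiv\|A_i^{-1}C_i\| .
\end{equation}
By \eqref{eq:nonsing}, all $\beta_i$ and $\gamma_i$ are positive. The constants
of~\cite{ELT} are
\begin{align}
\eta_H&\equiv\frac{\|A_H^{-1}B_H\|}{1-\|A_H^{-1}C_H\|}, &
\eta_h&\equiv\frac{\|A_h^{-1}C_h\|}{1-\|A_h^{-1}B_h\|},\label{eq:eta}\\[1ex]
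\theta_H&\equiv\frac{\eta_H\|A^{-1}B\|}{1-\eta_H\|A^{-1}C\|}, &
\theta_h&\equiv\frac{\eta_h\|A^{-1}C\|}{1-\eta_h\|A^{-1}B\|},\label{eq:theta}
\end{align}
and \eqref{eq:dominant} gives $0<\theta_H\leq\eta_H\leq1$ and
$0<\theta_h\leq\eta_h\leq1$.

\begin{lemma}\label{lem:mono}
Assume \eqref{eq:nonsing} and \eqref{eq:dominant}. If $u$ satisfies
\eqref{eq:row} for $1\leq i\leq m+1$, then
\[
\|u_1\|\leq\dots\leq\|u_{m+2}\|\qquad\text{and}\qquad
\|u_m\|\leq\theta_H\|u_{m+2}\| .
\]
If $w$ satisfies \eqref{eq:row} for $m+1\leq i\leq 2m+1$, then
\[
\|w_m\|\geq\dots\geq\|w_{2m+1}\|\qquad\text{and}\qquad
\|w_{m+2}\|\leq\theta_h\|w_m\| .
\]
\end{lemma}

\begin{proof}
Solving \eqref{eq:row} for $u_i$ gives
$\|u_i\|\leq\gamma_i\|u_{i-1}\|+\beta_i\|u_{i+1}\|$. For $0\leq t\leq1$ we have
$1-t\gamma_i\geq\beta_i>0$, and therefore
\begin{equation}\label{eq:step}
\|u_{i-1}\|\leq t\|u_i\|\quad\Longrightarrow\quad
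\|u_i\|\leq\frac{\beta_i}{1-t\gamma_i}\,\|u_{i+1}\|\leq\|u_{i+1}\| .
\end{equation}
Since $u_0=0$, induction with $t=1$ proves the chain of inequalities, and its
step $i=m$ gives
\begin{equation}\label{eq:um}
\|u_m\|\leq\eta_H\|u_{m+1}\| .
\end{equation}
Now \eqref{eq:step} with $i=m+1$ and $t=\eta_H$ bounds the right hand side of
\eqref{eq:um} by $\theta_H\|u_{m+2}\|$. The claims about $w$ follow by
reflection.
\end{proof}

The cases $u_{m+2}=0$ and $w_m=0$ show that $\cA_1$ and $\cA_2$ are nonsingular.
So is $\cA$: if $\cA u=0$, the induction runs through all block rows and gives
$\|u_i\|\leq\|u_{2m+2}\|=0$.

\section{Error bounds under block diagonal dominance}\label{sec:bounds}

The whole error is measured in a norm on $\R^{N(2m+1)}$ that is linked to the
norm of the blocks by
\begin{equation}\label{eq:norms}
\|y\|=\min\{\|u\| : u_j=y\}\qquad\text{for all } y\in\R^N
\text{ and } j\in\{m,m+2\}.
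\end{equation}
This holds if both spaces carry the $p$-norm, $1\leq p\leq\infty$. It also holds
for $\|u\|=\max_i\|u_i\|$ with any norm on $\R^N$. The same link is used tacitly
in the proof of~\cite[Lemma~3.3]{ELT}, where a maximum over the unit sphere of
$\R^{N(2m+1)}$ is replaced by one over the unit sphere of $\R^N$. A subscript
$\infty$ marks a constant computed in the $\infty$-norm.

The following result contains~\cite[Theorem~4.3]{ELT}.

\begin{theorem}\label{thm:main}
Let $\cA$ in \eqref{eq:blockmat} satisfy \eqref{eq:nonsing} and
\eqref{eq:dominant}, and let the norms satisfy \eqref{eq:norms}. Then for
$T=T_{12}$ and for $T=T_{21}$ the errors \eqref{eq:schwarz} are bounded by
\begin{equation}\label{eq:main}
\|e^{(k+1)}\|\leq(\theta_h\theta_H)^k\,\|T\|\,\|e^{(0)}\|,
\qquad k=0,1,2,\dots .
\end{equation}
For every vector $e$ we also have
\begin{equation}\label{eq:blockbound}
\max_i\|(T_{12}e)_i\|\leq\theta_H\|e_{m+2}\|,\qquad
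\max_i\|(T_{21}e)_i\|\leq\theta_h\|e_m\| .
\end{equation}
If \eqref{eq:dominant} holds in the $\infty$-norm, and $c$ is a constant with
$\|T\|\leq c\,\|T\|_\infty$ for both choices of $T$, then
\begin{equation}\label{eq:Tbound}
\|T_{12}\|\leq c\,\theta_{H,\infty},\qquad \|T_{21}\|\leq c\,\theta_{h,\infty}.
\end{equation}
\end{theorem}

\begin{proof}
By reflection it suffices to treat $T=T_{12}$. Let $u=Q_1e$ and $w=Q_2u=Te$. By
\eqref{eq:local}, Lemma~\ref{lem:mono} applies to $u$ and $w$, and we have
$u_{m+2}=e_{m+2}$ and $w_i=u_i$ for $i\leq m$. Thus the block norms of $w$ are
nondecreasing up to $i=m$ and nonincreasing from there on, and
\[
\max_i\|w_i\|=\|w_m\|\leq\theta_H\|e_{m+2}\|,\qquad
\|w_{m+2}\|\leq\theta_h\|w_m\|\leq\theta_h\theta_H\|e_{m+2}\| .
\]
The first estimate is \eqref{eq:blockbound}, and in the $\infty$-norm it gives
\eqref{eq:Tbound}. By linearity it also shows that $Te$ depends only on
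$e_{m+2}$. We may therefore replace $e$ by a vector of least norm with the same
block $m+2$, and \eqref{eq:norms} yields $\|Te\|\leq\|T\|\,\|e_{m+2}\|$. Using
the second estimate $k$ times, and then \eqref{eq:norms}, we get
\[
\|e^{(k+1)}\|\leq\|T\|\,\|e^{(k)}_{m+2}\|
\leq(\theta_h\theta_H)^k\,\|T\|\,\|e^{(0)}_{m+2}\|
\leq(\theta_h\theta_H)^k\,\|T\|\,\|e^{(0)}\| .\qedhere
\]
\end{proof}

The derivation of \eqref{eq:Tbound} in~\cite{ELT} also uses dominance in the
$\infty$-norm, although the statement there does not name the norm. Dominance in
some other norm is not enough.

\begin{example}
Let $N=2$ and $A_H=A=A_h=I$, and let all off-diagonal blocks be
$\frac13\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$. This matrix
has $2$-norm $\sqrt2/3<1/2$, so \eqref{eq:dominant} holds in the $2$-norm. Its
$\infty$-norm is $2/3$, which gives $\eta_{H,\infty}=2$ and
$\theta_{H,\infty}=-4$, so \eqref{eq:Tbound} cannot hold. The bounds
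\eqref{eq:main} and \eqref{eq:blockbound} still apply in the $2$-norm.
\end{example}

We turn to the refinement~\cite[Theorem~4.4]{ELT}. It requires, in addition,
\emph{column block diagonal dominance} in the two subdomains,
\begin{equation}\label{eq:dominant2}
\|B_HA_H^{-1}\|+\|C_HA_H^{-1}\|\leq1,\qquad
\|B_hA_h^{-1}\|+\|C_hA_h^{-1}\|\leq1 .
\end{equation}
By \eqref{eq:nonsing}, each of these four norms is then less than one, and we
can define
\[
\eta_H^{\min}\equiv\min\left\{\eta_H,\,
\frac{\|A_H^{-1}\|\,\|B_H\|}{1-\|B_HA_H^{-1}\|}\right\},\qquad
\eta_h^{\min}\equiv\min\left\{\eta_h,\,
\frac{\|A_h^{-1}\|\,\|C_h\|}{1-\|C_hA_h^{-1}\|}\right\}.
\]

\begin{theorem}\label{thm:main2}
Under the assumptions of Theorem~\ref{thm:main} and \eqref{eq:dominant2}, the
bounds \eqref{eq:main} and \eqref{eq:blockbound} hold with
$\eta_H^{\min},\eta_h^{\min}$ in place of $\eta_H,\eta_h$ in \eqref{eq:theta}.
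So does \eqref{eq:Tbound}, if \eqref{eq:dominant} and \eqref{eq:dominant2} hold
in the $\infty$-norm.
\end{theorem}

\begin{proof}
The constant $\eta_H\leq 1$ entered the argument only through \eqref{eq:um}. By
reflection, it is therefore enough to prove \eqref{eq:um} with $\eta_H^{\min}$.
For $1\leq i\leq m$, \eqref{eq:dominant2} and \eqref{eq:row} give
\[
\|C_Hu_i\|+\|B_Hu_i\|\leq\|A_Hu_i\|\leq\|C_Hu_{i-1}\|+\|B_Hu_{i+1}\| .
\]
Hence the inequality $\|C_Hu_{i-1}\|\leq\|B_Hu_i\|$, which is trivial for $i=1$,
passes from $i$ to $i+1$. For $i=m$ we obtain
\[
\|A_Hu_m\|\leq\|B_Hu_m\|+\|B_Hu_{m+1}\|
\leq\|B_HA_H^{-1}\|\,\|A_Hu_m\|+\|B_H\|\,\|u_{m+1}\| .
\]
Solve this for $\|A_Hu_m\|$ and use $\|u_m\|\leq\|A_H^{-1}\|\,\|A_Hu_m\|$.
\end{proof}

\section{Application to an upwind scheme on a Shishkin mesh}
\label{sec:application}

The model problem in~\cite[Section~5]{ELT} is
$-\epsilon\Delta\phi+\phi_y+\sigma\phi=f$ on the unit square, with
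$\epsilon>0$, $\sigma\geq0$ and Dirichlet data. The mesh has width $H_x$ in the
$x$-direction, and width $H_y$ in the $y$-direction below a transition line,
which corresponds to block row $m+1$. Upwind differences give a matrix
\eqref{eq:blockmat} with
\begin{equation}\label{eq:upwind}
C_i=-p_iI,\quad B_i=-q_iI,\quad
A_i=(p_i+q_i+\sigma)I+\epsilon H_x^{-2}\,\mathrm{tridiag}(-1,2,-1).
\end{equation}
All $p_i$ and $q_i$ are positive, and for $i\leq m$ they equal
$p_H=(\epsilon+H_y)/H_y^2$ and $q_H=\epsilon/H_y^2$. We now
recover~\cite[Corollary~5.2]{ELT}.

\begin{corollary}
For the matrix with blocks \eqref{eq:upwind} and
$\rho\equiv\epsilon/(\epsilon+H_y)$ we have
\[
\|e^{(k+1)}\|_\infty\leq\rho^k\,\|T\|_\infty\|e^{(0)}\|_\infty
\quad (k\geq0),\qquad
\|T_{12}\|_\infty\leq\rho,\qquad \|T_{21}\|_\infty\leq1 .
\]
\end{corollary}

\begin{proof}
Looking at an entry of $y$ of largest modulus shows that
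$\|A_iy\|_\infty\geq(p_i+q_i)\|y\|_\infty$. Thus $A_i$ is nonsingular with
$\|A_i^{-1}\|_\infty\leq1/(p_i+q_i)$. This gives \eqref{eq:dominant} and
\eqref{eq:dominant2} in the $\infty$-norm, as well as
$\eta_H^{\min}\leq q_H/p_H=\rho$. Now apply Theorem~\ref{thm:main2}, in which
$\theta_H\leq\eta_H^{\min}$ and $\theta_h\leq1$.
\end{proof}

\section{Concluding discussion}\label{sec:conclusions}

The bounds of~\cite{ELT} express a maximum principle for the norms of the blocks
of the error. Each of the four quotients in \eqref{eq:eta} and \eqref{eq:theta}
comes from one use of \eqref{eq:step} or of its reflection. We close with two
consequences of this observation.

\subsection*{Variable blocks}
The implication \eqref{eq:step} involves one block row at a time. Let the blocks
vary with $i$, with every $A_i$ nonsingular, $\beta_i,\gamma_i>0$ and
$\beta_i+\gamma_i\leq1$. Define
\[
t_0=0,\quad t_i=\frac{\beta_i}{1-t_{i-1}\gamma_i},\qquad\quad
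s_{2m+2}=0,\quad s_i=\frac{\gamma_i}{1-s_{i+1}\beta_i}.
\]
In the setting of Lemma~\ref{lem:mono}, induction with \eqref{eq:step} gives
$t_i\leq1$ and $\|u_i\|\leq t_i\|u_{i+1}\|$ for $i\leq m+1$. By reflection,
$s_i\leq1$ and $\|w_i\|\leq s_i\|w_{i-1}\|$ for $i\geq m+1$. Hence
Theorem~\ref{thm:main} holds, with the same proof, when $\theta_H$ and
$\theta_h$ are replaced by $t_mt_{m+1}$ and $s_{m+1}s_{m+2}$.

\subsection*{Sharpness}
For $N=1$ and $\cA=\mathrm{tridiag}(-\gamma_i,1,-\beta_i)$ the last estimates
become the identities $u_i=t_iu_{i+1}$ and $w_i=s_iw_{i-1}$. Each iteration with
$T_{12}$ then multiplies $e_{m+2}$ by exactly $t_mt_{m+1}s_{m+1}s_{m+2}$. This
product is therefore the smallest convergence factor that can be guaranteed from
the numbers $\beta_i$ and $\gamma_i$ alone.

\begin{thebibliography}{99}

\bibitem{BFNS}
{\sc M.~Benzi, A.~Frommer, R.~Nabben, and D.~B. Szyld}, {\em Algebraic theory of
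multiplicative Schwarz methods}, Numer. Math., 89 (2001), pp.~605--639.

\bibitem{BPS}
{\sc R.~Bru, F.~Pedroche, and D.~B. Szyld}, {\em Overlapping additive and
multiplicative Schwarz iterations for $H$-matrices}, Linear Algebra Appl., 393
(2004), pp.~91--105.

\bibitem{ELN}
{\sc C.~Echeverr\'ia, J.~Liesen, and R.~Nabben}, {\em Block diagonal dominance
of matrices revisited: bounds for the norms of inverses and eigenvalue inclusion
sets}, Linear Algebra Appl., 553 (2018), pp.~365--383.

\bibitem{ELST}
{\sc C.~Echeverr\'ia, J.~Liesen, D.~B. Szyld, and P.~Tich\'y}, {\em Convergence
of the multiplicative Schwarz method for singularly perturbed
convection-diffusion problems discretized on a Shishkin mesh}, Electron. Trans.
Numer. Anal., 48 (2018), pp.~40--62.

\bibitem{ELT}
{\sc C.~Echeverr\'ia, J.~Liesen, and P.~Tich\'y}, {\em Analysis of the
multiplicative Schwarz method for matrices with a special block structure},
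Electron. Trans. Numer. Anal., 54 (2021), pp.~31--50; arXiv:1912.09107.

\bibitem{Gander}
{\sc M.~J. Gander}, {\em Schwarz methods over the course of time}, Electron.
Trans. Numer. Anal., 31 (2008), pp.~228--255.

\bibitem{Lions}
{\sc P.-L. Lions}, {\em On the Schwarz alternating method. II. Stochastic
interpretation and order properties}, in Domain Decomposition Methods, SIAM,
Philadelphia, 1989, pp.~47--70.

\bibitem{Mathew}
{\sc T.~P. Mathew}, {\em Uniform convergence of the Schwarz alternating method
for solving singularly perturbed advection-diffusion equations}, SIAM J. Numer.
Anal., 35 (1998), pp.~1663--1683.

\bibitem{Miller}
{\sc K.~Miller}, {\em Numerical analogs to the Schwarz alternating procedure},
Numer. Math., 7 (1965), pp.~91--103.

\bibitem{SN}
{\sc A.~A. Samarskii and E.~S. Nikolaev}, {\em Numerical Methods for Grid
Equations. Vol.~I: Direct Methods}, Birkh\"auser, Basel, 1989.

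\bibitem{Varah}
{\sc J.~M. Varah}, {\em On the solution of block-tridiagonal systems arising
from certain finite-difference equations}, Math. Comp., 26 (1972),
pp.~859--868.

\end{thebibliography}
\end{document}
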